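\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unconditional Global Convergence of SGD Distributional Dynamics\\ for Three Layer Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field theory describes stochastic gradient descent (SGD) on a wide multi-layer network by a deterministic evolution. The known theorems stating that this evolution minimizes the risk assume that it converges. We prove global convergence for three-layer classifiers with no assumption on the trajectory. Both hidden layers are trained from an i.i.d.\ initialization, which may be Gaussian of any variance, without added noise or regularization. The activations are a smoothed ReLU and a smoothed leaky ReLU, and the output weights are fixed. For every distribution on the sphere in which the supports of the two classes meet in a set of probability zero, the population logistic risk tends to zero, within an explicit time. Consequently one-pass SGD reaches any prescribed risk in a training time that does not depend on the widths. The proof shows that nearly inactive neurons form a reserve that training can deplete only at a polynomial rate, and that neurons leaving this reserve grow exponentially if the risk stalls.
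\end{abstract}

\tableofcontents

\section{Introduction}

Networks with several hidden layers are trained by local descent on a non-convex risk, and a main purpose of mean field theory is to explain why this succeeds. For one hidden layer, SGD is described at large width by a partial differential equation for the distribution of the neurons \cite{MMN,CB}. Luo, Wang and Fung \cite{LWF} study such a description for two hidden layers, and other multi-layer limits are constructed in \cite{AOY,SS,NP}. The question that remains is whether the limiting dynamics drives the risk to its infimum.

For noiseless training the general answers are conditional. Chizat and Bach \cite{CB} show that the two-layer flow is optimal \emph{if it converges}. Wojtowytsch \cite{Woj} weakens the required mode of convergence, and Petit, Poon and Peyr\'e \cite{PPP} enlarge the class of models while keeping the hypothesis. For three layers, the closest result to ours is that of Pham and Nguyen \cite{PN}. It assumes that the weights converge and that the velocity of the middle layer tends to zero uniformly over the first layer, and the authors remark that this assumption does not seem removable. Hypotheses on the long-time behavior also appear in \cite{SS,NP,CYZG}. Theorems without them keep the weights near their initial values \cite{Du}, leave the first layer untrained and use a finite sample \cite{CVB}, start from a small loss \cite{LL,CLB}, or inject Langevin noise \cite{MMN,Tsi}.

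Our main result, Theorem \ref{main}, is a global convergence theorem for three layers in which every hypothesis concerns the architecture, the initial law or the data. We use the scaling of \cite{PN}. As in the first case of their theorem, we train both hidden layers and fix the output weights. We show that the population logistic risk tends to zero for all normalized data with noiseless labels and a negligible class boundary. This includes every consistently labeled finite sample on the sphere, and it requires no margin, density or teacher network. To our knowledge it is the first theorem of this kind for a mean field network with two trained nonlinear hidden layers. It is also quantitative. Our activations are unbounded, whereas those of \cite{PN} are bounded. In our setting the weights diverge, so the result cannot be reached by verifying a convergence hypothesis.

The proof builds on the idea of \cite{CB}, extended to asymptotically homogeneous activations in \cite{PPP}, that well placed neurons grow without bound near a non-optimal state. If the flow does not converge, this growth lasts only for a limited time, and one must know how many neurons are well placed. The main new step is that their mass at time $t$ is at least a negative power of $t$, whatever the past of the flow. A time window of length $O(\log t)$ is then enough, and Hardy's inequality shows that the backpropagated error is nearly constant on sufficiently many such windows.

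Section 2 defines the network and its training. Section 3 constructs the mean field limit and proves global convergence. Section 4 gives examples and states what is not covered.

\section{Neural networks and SGD}

Let $d\ge2$. An example consists of a point $z$ on the unit sphere $S^{d-1}$ and a label $y\in\{-1,1\}$. We put $x=(z,1)\in\R^{d+1}$, so that the first layer has biases. We write $\PP$ and $\E$ for the law of an example and its expectation. With $N_1$ and $N_2$ hidden units, the network computes
\begin{align}
h_j(x)=\beta_j+\frac1{N_1}\sum_{i=1}^{N_1}W_{ij}\,\phi(w_i\cdot x),\qquad
f(x)=\frac1{N_2}\sum_{j=1}^{N_2}a_j\,\psi(h_j(x)).
\end{align}
Its population risk is $R=\E\log(1+e^{-yf(x)})$. Define the error weight and the backpropagated error by
\begin{align}
q(x,y)=\frac1{1+e^{yf(x)}},\qquad \delta_j(x,y)=y\,q(x,y)\,a_j\,\psi'(h_j(x)).
\end{align}
A step of one-pass SGD with step size $\epsilon$ draws a fresh example $(x,y)$ and makes the simultaneous updates
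\begin{equation}\label{sgd}
\begin{gathered}
w_i\leftarrow w_i+\epsilon\Big(\frac1{N_2}\sum_jW_{ij}\delta_j\Big)\phi'(w_i\cdot x)\,x,\\
W_{ij}\leftarrow W_{ij}+\epsilon\,\delta_j\,\phi(w_i\cdot x),\qquad
\beta_j\leftarrow\beta_j+\epsilon\,\delta_j .
\end{gathered}
\end{equation}
These are gradient steps with the mean field learning rates $\epsilon N_1$, $\epsilon N_1N_2$ and $\epsilon N_2$. The output weights $a_j$ keep their initial values. Step $k$ corresponds to time $t=k\epsilon$.

\section{Theoretical Work}

\subsection{Theoretical Framework}

\subsubsection{Activations and Initialization}

Fix $K\ge1$ and $p\in[1,2]$, and write $u_\pm=\max(\pm u,0)$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $K$ and $d$. They may change from line to line, while constants with a subscript are fixed.

\begin{assump}\label{act}
The activations are $C^2$. For all $u\in\R$,
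\begin{gather}
1/K\le\psi'(u)\le K,\qquad|\psi''(u)|\le K,\qquad|\psi(u)-u\psi'(u)|\le K,\label{psi}\\
\phi(u)>0,\qquad0<\phi'(u)\le K,\qquad|\phi(u)-u_+|\le K,\qquad|\phi(u)-u\phi'(u)|\le K,\label{phi1}\\
\frac{\phi'(u)}{\phi(u)}+\frac{|\phi''(u)|}{\phi'(u)}\le K(1+u_-)^{p-1},\qquad\frac{\phi(u)}{\phi'(u)}\le K(1+u_+).\label{phi2}
\end{gather}
In addition, $\phi(u)\le Ke^{-|u|^p/K}$ for $u\le0$.
\end{assump}

The model case is the Gaussian smoothing of the ReLU for $\phi$, with $p=2$, and its leaky version for $\psi$; see Section 4. The assumption implies that $\phi''$ is bounded and that
\begin{align}\label{tau}
\tau(s):=\sup_{u\le2-s}\big(\phi(u)+\phi'(u)+|\phi''(u)|\big)\le Ce^{-s^p/C}\qquad(s\ge4).
\end{align}

\begin{assump}\label{init}
At initialization the $w_i$ are i.i.d.\ with law $\rho_1$, the pairs $(a_j,\beta_j)$ are i.i.d.\ with law $\rho_2$, and the $W_{ij}$ are i.i.d.\ and centered with fourth moment at most $K$. They are independent of the examples. We have $\int e^{|w|/K}d\rho_1\le K$, $\int\beta^2d\rho_2\le K$, $\int a^2d\rho_2\ge1/K$, and $|a|\le K$ almost surely.
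\end{assump}

\subsubsection{Distributional Dynamics}

Following \cite{NP}, we index the neurons of the two hidden layers by probability spaces $\Omega_1$ and $\Omega_2$. Write $\E_1$ for the integral over $\Omega_1$. Let $H=L^2(\Omega_2)$, with inner product $\ip\cdot\cdot$ and norm $|\cdot|$. The outgoing weights of a first-layer neuron form an element of $H$. We write them as $W=B+D$, where $B$ is the initial value and $D$ is the learned part. The state is
\[
\Theta=(w,D,\beta)\in\mathcal X:=L^2(\Omega_1;\R^{d+1}\times H)\times H,
\]
and $\|\cdot\|$ denotes the Hilbert norm of $\mathcal X$ or of $L^2(\Omega_1)$. In this notation
\[
h(x)=\beta+\E_1[(B+D)\phi(w\cdot x)],\qquad f(x)=\ip a{\psi(h(x))},\qquad\delta=y\,q\,a\,\psi'(h(x))\in H .
\]
Put
\begin{align}
\mathbf F(\Theta;x,y)=\big(\ip{B+D}\delta\,\phi'(w\cdot x)\,x,\ \ \delta\,\phi(w\cdot x),\ \ \delta\big),\qquad\mathbf G(\Theta)=\E\,\mathbf F(\Theta;x,y).
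\end{align}
For finite uniform spaces, (\ref{sgd}) reads $\Theta\leftarrow\Theta+\epsilon\mathbf F(\Theta;x,y)$, and $\dot\Theta=\mathbf G(\Theta)$ is the gradient flow of the finite network. Let $\eta(B)=\sup_{|v|\le1}\|\ip Bv\|$ be the operator norm of $B$. Since $|\delta|\le K^2q\le K^2$,
\begin{align}\label{growth}
\|\mathbf F(\Theta;x,y)\|\le C(1+\eta(B)+\|\Theta\|).
\end{align}
By dominated convergence, $\mathbf G$ is continuous on $\mathcal X$.

The \emph{mean field flow} is the solution of
\begin{align}\label{mf}
\dot\Theta_t=\mathbf G(\Theta_t),\qquad B=0,\qquad D_0=0,
\end{align}
on $\Omega_1=(\R^{d+1},\rho_1)$ and $\Omega_2=(\R^2,\rho_2)$, where $w_0$ and $(a,\beta_0)$ are the coordinate functions. We write $h_t,f_t,q_t,\delta_t$ and $R(t)$ for the corresponding quantities. For a single neuron $\theta=(w,D)\in\R^{d+1}\times H$, define
\begin{align}
G_t(w)=\E[\delta_t\,\phi(w\cdot x)]\in H,\qquad V_t(\theta)=\ip D{G_t(w)}.
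\end{align}
By Fubini's theorem, almost every first-layer neuron of a solution with $B=0$ follows
\begin{align}\label{ode}
\dot\theta=\nabla V_t(\theta),\qquad\text{that is,}\qquad\dot w=\E[\ip D{\delta_t}\phi'(w\cdot x)\,x],\quad\dot D=G_t(w).
\end{align}
Thus the law $\mu_t$ of $\theta$ solves $\partial_t\mu_t+\operatorname{div}(\mu_t\nabla V_t)=0$, coupled with $\dot\beta_t=\E\delta_t$. The vector field in (\ref{ode}) is locally Lipschitz and satisfies $|\nabla V_t(\theta)|\le C(1+|\theta|)$. Its solutions are therefore unique and global, and
\begin{align}\label{pointwise}
|\theta_t|\le(1+|w_0|)e^{Ct}\qquad\text{when }D_0=0.
\end{align}

\subsection{Convergence Properties}

We begin with the approximation of SGD on bounded time intervals. Results of this type appear in \cite{PN,NP}, and the use of tail bounds to treat unbounded weights is as in \cite{NP,PPP}. We give a proof that covers our activations.

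\begin{thm}\label{limit}
Under Assumptions \ref{act} and \ref{init}, equation (\ref{mf}) has a unique solution in $C^1([0,\infty);\mathcal X)$. Let $f^k$ be the output of the finite network after $k$ steps of SGD. For every $T$,
\[
\sup_{t\le T}\ \sup_x\big|f^{\lfloor t/\epsilon\rfloor}(x)-f_t(x)\big|\to0
\]
in probability as $N_1,N_2\to\infty$ and $\epsilon\to0$, at arbitrary relative rates. The same holds for the gradient flow of the finite network.
\end{thm}

\begin{proof}
All the claims follow from one stability estimate.

\begin{lemma}\label{stab}
On arbitrary spaces $\Omega_1,\Omega_2$, let $\Theta$ solve (\ref{mf}) with $|a|\le K$ pointwise and $\E_1e^{|w_0|/K}\le K$. Let $\tilde{\mathbf G}$ be defined from $\tilde a$ and $\tilde B$, with $|\tilde a|\le K$ pointwise, and suppose that
\[
\tilde\Theta_t=\tilde\Theta_0+\int_0^t\tilde{\mathbf G}(\tilde\Theta_s)\,ds+Z_t .
\]
Suppose that both curves have norm at most $A$ on $[0,T]$. Put
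\[
\zeta=\|\Theta_0-\tilde\Theta_0\|+|a-\tilde a|+\eta(\tilde B)+\sup_{t\le T}\|Z_t\|.
\]
Then $\sup_{t\le T}\big(\|\Theta_t-\tilde\Theta_t\|+\sup_x|f_t(x)-\tilde f_t(x)|\big)$ tends to zero with $\zeta$, uniformly for given $K,d,T,A$.
\end{lemma}

\begin{proof}
Here $C$ may also depend on $T$ and $A$. Let $e=\|\Theta_t-\tilde\Theta_t\|$. The Cauchy--Schwarz inequality and the bound $|\E_1[\tilde B\phi(\tilde w\cdot x)]|\le\eta(\tilde B)\|\phi(\tilde w\cdot x)\|$ give $|h-\tilde h|\le C(e+\zeta)$. By (\ref{psi}), the same bound holds for $|f-\tilde f|$ and $|\delta-\tilde\delta|$, uniformly in $(x,y)$. Hence
\[
\|\mathbf G(\Theta_t)-\tilde{\mathbf G}(\tilde\Theta_t)\|\le C(e+\zeta)+C\big\||D|\min(1,|w-\tilde w|)\big\|.
\]
By (\ref{pointwise}), $|D|$ has an exponential tail. Splitting at $|D|=M$ bounds the last norm by $Me+C\exp(-M/C)$ for every $M\ge1$. Choose $M=1+C\log_+(1/e)$. The right side is then at most $C\varpi(e+\zeta)$, where $\varpi(s)=s(1+\log_+(1/s))$ is increasing. Thus $v=e+\zeta$ satisfies
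\[
v(t)\le2\zeta+C\int_0^t\varpi(v(s))\,ds.
\]
Since $\int_0^1ds/\varpi(s)=\infty$, Osgood's lemma gives the claim.
\end{proof}

Uniqueness follows at once. For existence, replace $w_0,a,\beta_0$ by their conditional expectations on increasing finite partitions that generate the Borel sets. Jensen's inequality preserves the bounds required in Lemma \ref{stab}. The resulting finite-dimensional equations are locally Lipschitz and have global solutions by (\ref{growth}). By Lemma \ref{stab} these solutions form a Cauchy sequence in $C([0,T];\mathcal X)$. The estimate on $\mathbf G-\tilde{\mathbf G}$ in its proof shows that the limit solves (\ref{mf}).

Now condition on the initialization of a finite network. Couple a uniform index $i$ with $w_0\sim\rho_1$ so that the mean square of $w_i-w_0$ is minimal, and couple $j$ with $(a,\beta_0)\sim\rho_2$ in the same way. Both the finite network and the mean field flow lift to the coupling spaces, with their equations unchanged. The quantities $\|\Theta_0-\tilde\Theta_0\|$ and $|a-\tilde a|$ tend to zero in probability, because empirical laws converge in the $2$-Wasserstein distance. For the initial matrix $\tilde B=(W_{ij})$,
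\[
\eta(\tilde B)^4=\frac{\|\tilde B\|_{\rm op}^4}{N_1^2N_2^2}\le\frac1{N_1^2N_2^2}\sum_{i,i'}\Big(\sum_jW_{ij}W_{i'j}\Big)^2,
\]
and the right side has mean at most $K(1/N_1+1/N_2)$.

Let $\tilde\Theta_t$ be the SGD iterate with index $\lfloor t/\epsilon\rfloor$. On the event that the three quantities just considered are at most one, (\ref{growth}) bounds $\tilde\Theta$ on $[0,T]$ by a deterministic constant. On this event $Z_t$ is, up to an error $O(\epsilon)$, a sum of at most $T/\epsilon$ martingale differences in $\mathcal X$, each of norm $O(\epsilon)$. By Doob's inequality, $\sup_{t\le T}\|Z_t\|^2$ has conditional mean $O(\epsilon)$, uniformly in the widths. Lemma \ref{stab} now applies. For the gradient flow we simply have $Z=0$.
\end{proof}

We turn to long times, for which two more assumptions are needed. Let $S_+$ and $S_-$ be the closed supports of $z$ on the events $y=1$ and $y=-1$.

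\begin{assump}\label{dens}
The law $\rho_1$ has a density bounded below by $K^{-1}e^{-K|w|^p}$.
\end{assump}

\begin{assump}\label{data}
$\PP(z\in S_+\cap S_-)=0$.
\end{assump}

Call $\omega\in S^{d-1}$ \emph{$r$-pure} if $y$ is almost surely constant on the cap $\{|z-\omega|<r\}$. Let $\pi(r)$ be the probability that $z$ is not $r$-pure. A point that is not $r$-pure lies within distance $r$ of both $S_+$ and $S_-$. Assumption \ref{data} therefore gives $\pi(r)\to0$ as $r\to0$.

\begin{thm}\label{main}
Under Assumptions \ref{act}--\ref{data}, the mean field flow satisfies $R(t)\to0$ as $t\to\infty$. More precisely, there are $c_*,C_*>0$, depending only on $K$ and $d$, with the following property. If $\alpha\in(0,1)$, $r\in(0,1/2]$ and $\pi(r)\le c_*\alpha^2$, then
\begin{align}\label{rate}
R(t)\le\alpha\qquad\text{whenever}\qquad\log\log t\ge C_*\,\alpha^{-12}\,r^{-6d-10}.
\end{align}
\end{thm}

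\begin{proof}
We use four lemmas. The first collects the consequences of the gradient structure. Put
\[
\nu(t)=(1+\|\Theta_t\|)\,\|\dot\Theta_t\|.
\]

\begin{lemma}\label{energy}
The risk is nonincreasing, and
\begin{gather}
\|\Theta_t\|^2\le C(1+t),\qquad\int_1^\infty\frac{\nu(t)}t\,dt\le C,\label{hardy}\\
|\delta_t(x,y)-\delta_s(x,y)|\le C\int_s^t\nu\qquad(s\le t),\label{slow}\\
R(t)\le C\sqrt{\E q_t}+\nu(t).\label{risk}
\end{gather}
\end{lemma}

\begin{proof}
The bound (\ref{pointwise}) justifies differentiation under $\E_1$, so
\[
\dot h_t(x)=\dot\beta+\E_1\big[\dot D\,\phi(w\cdot x)+D\,\phi'(w\cdot x)\,\dot w\cdot x\big],\qquad|\dot h_t(x)|\le C\nu(t).
\]
By (\ref{psi}) and the boundedness of $a$, the function $h\mapsto\log(1+e^{-y\ip a{\psi(h)}})$ on $H$ has a Lipschitz gradient, equal to $-\delta$. This gives (\ref{slow}), and also
\[
\dot R=-\E\ip{\delta_t}{\dot h_t}=-\|\dot\Theta_t\|^2.
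\]
Hence $\int_0^\infty\|\dot\Theta_t\|^2dt\le R(0)\le C$. Since $\|\Theta_t\|\le C+\int_0^t\|\dot\Theta_s\|ds$, the first bound in (\ref{hardy}) follows from the Cauchy--Schwarz inequality. Hardy's inequality states that $\int_0^\infty(t^{-1}\int_0^tv)^2dt\le4\int_0^\infty v^2$ for $v\ge0$. It gives
\[
\int_1^\infty\frac{(1+\|\Theta_t\|)^2}{t^2}\,dt\le C,
\]
and the Cauchy--Schwarz inequality yields the second bound in (\ref{hardy}).

For (\ref{risk}), a direct calculation gives
\[
\log(1+e^{-yf})+q\,yf=-q\log q-(1-q)\log(1-q)\le2\sqrt q .
\]
By (\ref{psi}) and (\ref{mf}), respectively,
\begin{align}\label{euler}
|\ip\delta h-q\,yf|\le K^2q,\qquad\E\ip\delta h=\ip{\dot\beta}\beta+\E_1\ip{\dot D}D.
\end{align}
The last expression is at most $\nu$ in absolute value. Thus $R\le2\E\sqrt q+K^2\E q+\nu$, which implies (\ref{risk}).
\end{proof}

The next lemma is the main step. At any time and for any pure cap, it finds a polynomial mass of large neurons that respond to that cap alone. The only properties of $\delta_t$ it uses, apart from continuity in time, are
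\begin{align}\label{cone}
|\delta_s(x,y)|\le K^2q_s(x,y),\qquad\ip{\delta_s(x,y)}{\delta_{s'}(x',y)}\ge K^{-3}q_s(x,y)\,q_{s'}(x',y).
\end{align}
The second inequality concerns two examples with the same label, at arbitrary times $s,s'$. It holds because $a$ is fixed, $\int a^2d\rho_2\ge1/K$ and $\psi'\ge1/K$.

\begin{lemma}\label{reserve}
There are constants $C_0,C_1\ge1$ and $\kappa\in(0,1)$ such that the following holds. Let $r\le1/2$, let $\omega$ be $r$-pure, and let $t\ge2$. Put
\[
L=(C_0\log t)^{1/p},\qquad m_t(\omega)=\E\big[q_t\one\{|z-\omega|<\kappa r\}\big].
\]
For all $w_0$ in a set of $\rho_1$-measure at least $t^{-C_1/r^4}$, the solution of (\ref{ode}) started at $(w_0,0)$ satisfies
\begin{align}\label{good}
\frac L2\le|\theta_t|\le\frac{C_1L}{r^2},\qquad|G_t(w_t)|\ge\frac{L\,m_t(\omega)}{C_1}-C_1,\qquad V_t(\theta_t)\ge-C_1|\theta_t|.
\end{align}
\end{lemma}

\begin{proof}
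By (\ref{tau}), we can fix $C_0$ so large that, for all $t\ge2$, the number $L$ exceeds any prescribed constant and
\begin{align}\label{small}
tL\,\tau(L)\le1.
\end{align}
Let $\Lambda\ge1$ be a constant to be chosen in Step 3, and put $M=2(\Lambda+5)/r^2$ and $\kappa=(\Lambda+5)^{-1/2}$. Until that choice is made, no constant $C$ depends on $\Lambda$. Write $\E'[\,\cdot\,]=\E[\,\cdot\,\one\{|z-\omega|<r\}]$.

\medskip\noindent\emph{Step 1: a neuron that sees only the cap.}
For $\lambda\in[-L,2L]$, consider
\begin{align}\label{aux}
\dot{\bar w}_s=\E'[\ip{\bar D_s}{\delta_s}\phi'(\bar u_s)\,x],\qquad\dot{\bar D}_s=\E'[\delta_s\,\phi(\bar u_s)],\qquad\bar u_s(x)=\bar w_s\cdot x,
\end{align}
with $\bar w_0=(ML\omega,\lambda-ML)$ and $\bar D_0=0$. Here $\delta_s$ is still that of the mean field flow. The solution is global and depends continuously on $\lambda$, and
\[
\bar u_0(x)=\lambda-\tfrac12ML|z-\omega|^2.
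\]
The label is constant on the cap. So (\ref{cone}) and $\phi>0$ give $\ip{\bar D_s}{\delta_s}\ge0$ almost surely on the cap, and also
\begin{align}\label{length}
\int_0^tk(s)\,ds\le C|\bar D_t|,\qquad\text{where }k(s)=\E'[q_s\phi(\bar u_s)].
\end{align}
To see (\ref{length}), expand $|\bar D_t|^2$ as a double integral. The function
\[
\Delta(s)=\int_0^s\E'[\ip{\bar D_{s'}}{\delta_{s'}}\phi'(\bar u_{s'})]\,ds'
\]
is nondecreasing, and $|\bar w_s-\bar w_0|\le\sqrt2\,\Delta(s)$. We have $0\le x\cdot x'\le2$ for all inputs, and $x\cdot x'\ge1$ when both lie in the cap. Therefore
\begin{align}\label{sandwich}
\bar u_s\le\bar u_0+2\Delta(s)\ \text{ everywhere},\qquad\bar u_s\ge\bar u_0+\Delta(s)\ \text{ on the cap}.
\end{align}

\noindent\emph{Step 2: choice of the initial bias.}
Suppose first that $\lambda=-L$. As long as $s\le t$ and $\Delta(s)\le1$, we have $\bar u_s\le2-L$. Hence $|\bar D_s|\le Ct\tau(L)$, and by (\ref{small}),
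\[
\Delta(s)\le Ct^2\tau(L)^2\le C/L^2<1.
\]
So $\lambda+\Delta(t)<2L$ for $\lambda=-L$. For $\lambda=2L$ we have $\lambda+\Delta(t)\ge2L$. By continuity we can fix $\lambda$ such that
\[
\lambda+\Delta(t)=2L,\qquad\text{and then}\qquad\Delta(t)\le3L.
\]
By (\ref{sandwich}) and the definitions of $M$ and $\kappa$, for $s\le t$,
\begin{align}\label{profile}
\bar u_s\le5L\ \text{ everywhere},\qquad\bar u_s\le-\Lambda L\ \text{ if }|z-\omega|\ge r,\qquad\bar u_t\ge L\ \text{ if }|z-\omega|<\kappa r.
\end{align}
The second inequality in (\ref{phi2}) now gives
\[
\frac d{ds}|\bar D_s|^2=2\E'[\ip{\bar D_s}{\delta_s}\phi(\bar u_s)]\le CL\dot\Delta(s).
\]
Together with (\ref{length}), this shows that
\begin{align}\label{budget}
\sup_{s\le t}|\bar D_s|\le CL,\qquad\int_0^t\big(\dot\Delta(s)+k(s)\big)\,ds\le CL.
\end{align}

\noindent\emph{Step 3: nearby neurons follow it.}
Let $(w_s,D_s)$ solve the true equation (\ref{ode}) with $D_0=0$. Put $u_s=w_s\cdot x$ and $e(s)=|w_s-\bar w_s|+|D_s-\bar D_s|$. We work on the initial part of $[0,t]$ on which $e\le L^{1-p}$, so that $|u_s-\bar u_s|\le2L^{1-p}\le2$.

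For real numbers $v,\bar u$ with $|v-\bar u|\le2L^{1-p}$, we have
\begin{align}\label{local}
\phi'(v)\le CL^{p-1}\phi(\bar u)+\tau(L),\qquad|\phi''(v)|\le CL^{p-1}\phi'(\bar u)+\tau(L).
\end{align}
If $\bar u\le-L$, this follows from the definition of $\tau$. Otherwise (\ref{phi2}) bounds the logarithmic derivatives of $\phi$ and $\phi'$ by $CL^{p-1}$ between $\bar u$ and $v$. Both functions then change by a bounded factor, and (\ref{local}) follows from (\ref{phi2}).

Subtracting (\ref{aux}) from (\ref{ode}) gives
\begin{align*}
\dot w-\dot{\bar w}&=\E'\big[\ip{\bar D}\delta(\phi'(u)-\phi'(\bar u))x\big]+\E'\big[\ip{D-\bar D}\delta\phi'(u)x\big]+(\E-\E')\big[\ip D\delta\phi'(u)x\big],\\
\dot D-\dot{\bar D}&=\E'\big[\delta(\phi(u)-\phi(\bar u))\big]+(\E-\E')\big[\delta\phi(u)\big].
\end{align*}
On the cap we use (\ref{local}), $\ip{\bar D}\delta\ge0$ and $|\delta|\le K^2q$. Off the cap we use $u\le2-\Lambda L$. Since $|D|+|\bar D|\le CL$, we obtain, for almost every $s$,
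\[
\dot e\le C\big[L^{p-1}(\dot\Delta+k)+L\tau(L)\big]e+CL\,\tau(\Lambda L).
\]
By (\ref{small}) and (\ref{budget}), the integral over $[0,t]$ of the coefficient of $e$ is at most $C_2L^p$, where $C_2$ does not depend on $\Lambda$. Gronwall's inequality gives
\[
e(s)\le\exp(C_2L^p)\big(e(0)+CtL\,\tau(\Lambda L)\big).
\]
Put $b=\exp(-(C_2+2)L^p)=t^{-C_0(C_2+2)}$. By (\ref{tau}) and $t\le\exp(L^p)$, we can now fix $\Lambda$, depending only on $K$ and $d$, so that $CtL\tau(\Lambda L)\le b$. If $e(0)\le b$, then
\[
e(s)\le2\exp(-2L^p)<L^{1-p}.
\]
The estimate therefore holds on all of $[0,t]$.

\medskip\noindent\emph{Step 4: conclusion.}
The ball $\{|w_0-\bar w_0|\le b\}$ lies within distance $CL/r^2$ of the origin. By Assumption \ref{dens} and $p\le2$, its measure is at least
\[
c\,b^{d+1}\exp(-CL^pr^{-2p})\ge t^{-C/r^4}.
\]
Take $w_0$ in this ball, so that $e(t)\le1$. Steps 1 and 2 give $|\theta_t|\le CL/r^2$. Evaluating (\ref{profile}) at $z=\omega$ gives $|\theta_t|\ge L/\sqrt2-1\ge L/2$.

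Let $\bar G=\E'[\delta_t\phi(\bar u_t)]$. The bounds used in Step 3 give $|G_t(w_t)-\bar G|\le C$. By (\ref{cone}), (\ref{phi1}) and (\ref{profile}),
\[
|\bar G|\ge c\,k(t)\ge c\,(L-K)\,m_t(\omega),
\]
which proves the second claim in (\ref{good}), as $L\ge2K$. Finally, $\ip{\bar D_t}{\bar G}\ge0$, so
\[
V_t(\theta_t)\ge-|\bar D_t|\,|G_t(w_t)-\bar G|-e(t)\,|G_t(w_t)|\ge-C|\theta_t|.\qedhere
\]
\end{proof}

We next show that these neurons grow exponentially while $\delta_t$ varies little. They may now spread beyond the cap. The monotonicity of $V/|\theta|^2$ for homogeneous potentials is familiar from \cite{CB,LL}; see also the asymptotically homogeneous case in \cite{PPP}.

\begin{lemma}\label{grow}
There are constants $c_1\in(0,1)$ and $C_3\ge2$ such that the following holds. Let $\gamma\in(0,1]$, $g=c_1\gamma^3$ and $t'\ge t+1$. Suppose that $\int_t^{t'}\nu\le g/C_3$, and that a solution of (\ref{ode}) satisfies
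\[
|\theta_t|\ge C_3/g^2,\qquad|G_t(w_t)|\ge\gamma|\theta_t|,\qquad V_t(\theta_t)\ge-C_1|\theta_t|.
\]
Then $|\theta_{t'}|\ge e^{g(t'-t-1)}$.
\end{lemma}

\begin{proof}
For $|\theta|\ge1$, (\ref{phi1}) gives
\begin{align}\label{hom}
|\nabla V_s(\theta)|\le C|\theta|,\qquad|\theta\cdot\nabla V_s(\theta)-2V_s(\theta)|=\big|\E[\ip D{\delta_s}(u\phi'(u)-\phi(u))]\big|\le C|\theta|,
\end{align}
where $u=w\cdot x$. The map $G_s$ is $C$-Lipschitz, and (\ref{slow}) gives $|G_s(w)-G_{s'}(w)|\le C(1+|w|)\int_{s'}^s\nu$ for $s'\le s$. Hence, for almost every $s$ at which $|\theta_s|\ge1$,
\begin{align}\label{Vdot}
\frac d{ds}V_s(\theta_s)\ge|\nabla V_s(\theta_s)|^2-C|\theta_s|^2\nu(s).
\end{align}

Let $n=|\theta_t|$ and $t_1=t+c_2\gamma$, where $c_2\in(0,1)$ is small. Set $c_1=c_2/64$, and choose $C_3$ large afterwards. On $[t,t_1]$ we have $|\theta_s-\theta_t|\le Cc_2\gamma n$. So $n/2\le|\theta_s|\le2n$ there, and
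\[
|\nabla V_s(\theta_s)|\ge|G_s(w_s)|\ge\gamma n-Cc_2\gamma n-Cng/C_3\ge\gamma n/2.
\]
Integrating (\ref{Vdot}) gives
\[
V_{t_1}(\theta_{t_1})\ge16gn^2-C_1n-Cn^2g/C_3\ge8gn^2.
\]
Thus $Q(s)=V_s(\theta_s)/|\theta_s|^2$ satisfies $Q(t_1)\ge2g$.

From (\ref{hom}), (\ref{Vdot}) and $|\theta|^2|\nabla V|^2\ge(\theta\cdot\nabla V)^2$, we get
\[
\dot Q\ge\frac{(\theta\cdot\nabla V)(\theta\cdot\nabla V-2V)}{|\theta|^4}-C\nu\ge-\frac C{|\theta|}-C\nu,\qquad\frac d{ds}\log|\theta|\ge2Q-\frac C{|\theta|}.
\]
Consider the maximal subinterval of $[t_1,t']$ starting at $t_1$ on which $Q\ge g$. Since $2C/n\le g$, the second inequality gives $|\theta_s|\ge(n/2)e^{g(s-t_1)}$ on this interval. The first then gives
\[
Q(s)\ge2g-\frac C{gn}-\frac{Cg}{C_3}\ge\frac32g .
\]
So the interval is all of $[t_1,t']$, and the lemma follows.
\end{proof}

Exponential growth of a polynomial mass soon contradicts (\ref{hardy}). This limits the times at which a pure cap can carry a substantial error.

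\begin{lemma}\label{rare}
Let $r\le1/2$ and $m\in(0,1]$. Let $\mathcal T$ be the set of times $t\ge3$ at which $m_t(\omega)\ge m$ for some $\omega$ in a given finite set of $r$-pure points. Then
\[
\int_{\mathcal T}\frac{dt}{t\log t}\le C\,r^{-16}m^{-6}.
\]
\end{lemma}

\begin{proof}
Put
\[
\gamma=\frac{r^2m}{2C_1^2},\qquad g=c_1\gamma^3,\qquad A=\frac{C_1+2}{r^4g},\qquad t_0=\exp(C_4g^{-4}),
\]
where $C_4$ is large. For $t\ge t_0$ we have $A\log t\le t$, since $A\le Cg^{-2}$. We also have $L\ge(\log t)^{1/2}\ge C_4^{1/2}g^{-2}$. We claim that
\begin{align}\label{cost}
\int_t^{t+A\log t}\nu>\frac g{C_3}\qquad\text{for all }t\in\mathcal T\text{ with }t\ge t_0.
\end{align}
Suppose not. The neurons of Lemma \ref{reserve} satisfy $|\theta_t|\ge C_3/g^2$ and $|G_t(w_t)|\ge Lm/(2C_1)\ge\gamma|\theta_t|$. Lemma \ref{grow} applies to each of them with $t'=t+A\log t\le2t$. Hence
\[
\|\Theta_{t'}\|^2\ge t^{-C_1/r^4}\,e^{2g(A\log t-1)}\ge e^{-2}t^2.
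\]
For large $C_4$ this contradicts (\ref{hardy}), which proves (\ref{cost}).

Multiply (\ref{cost}) by $1/(t\log t)$ and integrate over $\mathcal T\cap[t_0,\infty)$. Fix $s$, and consider the times $t\ge t_0$ with $t\le s\le t+A\log t$. They lie in $[s-A\log s,s]$ and satisfy $t\ge s/2$, so $t\log t\ge(s\log s)/4$. By Fubini's theorem and (\ref{hardy}),
\[
\frac g{C_3}\int_{\mathcal T\cap[t_0,\infty)}\frac{dt}{t\log t}\le4A\int_1^\infty\frac{\nu(s)}s\,ds\le CA.
\]
The interval $[3,t_0]$ contributes at most $\log\log t_0\le C/g$. The total is at most $CA/g\le Cr^{-16}m^{-6}$.
\end{proof}

We can now finish the proof of the theorem. Suppose that $R(T)>\alpha$ for some $T\ge3$. Then $R(t)>\alpha$ for all $t\le T$. By (\ref{risk}), there is $c_*\in(0,1)$ such that every $t\in[3,T]$ satisfies
\[
\nu(t)\ge\alpha/2\qquad\text{or}\qquad\E q_t\ge2c_*\alpha^2.
\]
By (\ref{hardy}), the times of the first kind have measure at most $C/\alpha$ under $dt/(t\log t)$.

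Choose a maximal $\kappa r$-separated set of $r$-pure points. It has at most $Cr^{1-d}$ elements, and the open caps of radius $\kappa r$ around them cover all $r$-pure points. Since $q_t\le1$ and $\pi(r)\le c_*\alpha^2$, at a time of the second kind one of these caps has $m_t(\omega)\ge c\,\alpha^2r^{d-1}$. By Lemma \ref{rare}, the times of the second kind have measure at most $C\alpha^{-12}r^{-6d-10}$. Therefore
\[
\log\log T-\log\log3\le C\alpha^{-12}r^{-6d-10},
\]
which proves (\ref{rate}). By Assumption \ref{data}, an admissible $r$ exists for every $\alpha$, so $R(t)\to0$.
\end{proof}

Since $|f_t|\le C(1+\|\Theta_t\|^2)$, the theorem forces $\|\Theta_t\|\to\infty$. Thus the risk converges although the weights do not.

\subsection{Networks of Finite Width}

\begin{cor}\label{corsgd}
Under Assumptions \ref{act}--\ref{data}, for every $\alpha>0$ there is a time $T$, given by (\ref{rate}) and independent of the widths and of the step size, with the following property. As $N_1,N_2\to\infty$ and $\epsilon\to0$, with probability tending to one, the network obtained after $\lfloor T/\epsilon\rfloor$ steps of SGD has population risk at most $\alpha$ and misclassification probability at most $\alpha/\log2$.
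\end{cor}

\begin{proof}
Choose $T$ with $R(T)\le\alpha/2$ and apply Theorem \ref{limit}. The logistic loss is $1$-Lipschitz, and it is at least $\log2$ on a misclassified example.
\end{proof}

\begin{cor}\label{corflow}
Under Assumptions \ref{act}--\ref{data}, let $R_N(t)$ be the risk along the gradient flow of the finite network. As $N_1,N_2\to\infty$,
\[
\sup_{t\ge0}|R_N(t)-R(t)|\to0\quad\text{in probability}.
\]
If $\PP$ has finite support, then the probability that $\lim_{t\to\infty}R_N(t)=0$ tends to one.
\end{cor}

\begin{proof}
Both risks are nonnegative and nonincreasing. So their difference on $[T,\infty)$ is at most $\max(R_N(T),R(T))$, and the first claim follows from Theorems \ref{limit} and \ref{main}.

The second claim uses a small-loss argument of the type in \cite{LL,CLB}. Let $\pi_0$ be the smallest mass of an atom of $\PP$. With probability tending to one, $R_N$ eventually stays below $\pi_0\log(1+e^{-K^2-1})$. From then on every example has $yf\ge K^2+1$, and the first part of (\ref{euler}) gives $\E\ip\delta h\ge\E q\ge R_N/2$. As in Lemma \ref{energy}, we also have $\dot R_N=-\|\dot\Theta_t\|^2$ and
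\[
\E\ip\delta h=\ip{\dot\beta}\beta+\E_1\ip{\dot D}{B+D}\le C'\sqrt{1+t}\,\|\dot\Theta_t\|,
\]
where $C'$ depends on the initialization. Hence $-\dot R_N\ge R_N^2/(4C'^2(1+t))$, which forces $R_N(t)\to0$.
\end{proof}

\section{Examples and Scope}

\subsection{Activations and Initial Laws}

Let $\Phi$ be the standard normal distribution function. The Gaussian smoothing of the ReLU is
\[
\phi(u)=u\Phi(u)+\Phi'(u).
\]
It has $\phi'=\Phi$ and $\phi''=\phi-u\phi'=\Phi'$. As $u\to-\infty$, we have $\phi'(u)\sim\Phi'(u)/|u|$ and $\phi(u)\sim\Phi'(u)/u^2$. The conditions on $\phi$ therefore hold with $p=2$. They also hold for $s\phi(u/s)$ with any $s>0$, which is uniformly within $s$ of the ReLU. For $\psi$ one may take $\phi(u)+su$ or $\tanh u+su$ with any $s>0$.

Assumptions \ref{init} and \ref{dens} then hold when $w_i$, $W_{ij}$ and $\beta_j$ are centered Gaussians with arbitrary positive variances that do not depend on the widths, and the $a_j$ are random signs or uniform on an interval. The softplus $\phi(u)=\log(1+e^u)$ satisfies Assumption \ref{act} with $p=1$. It is covered when the first layer has a Laplace initialization.

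\subsection{Data Distributions}

If $S_+$ and $S_-$ are disjoint, then $\pi(r)=0$ for some $r>0$. Theorem \ref{main} then gives $R(t)=O((\log\log t)^{-1/12})$. This covers every finite sample of distinct points with arbitrary labels, whatever its size compared with $d$. We do not expect this rate to be sharp.

No gap between the classes is needed for convergence. Assumption \ref{data} holds whenever the label is determined by membership in a set whose boundary has probability zero. Inputs in the unit ball are covered by appending the coordinate $\sqrt{1-|z|^2}$, which places them on a sphere.

\subsection{Remaining Questions}

The sign condition (\ref{cone}) is used on caps that carry a single label, and it relies on fixed output weights and on the lower bound for $\psi'$. The estimate (\ref{slow}) also uses the fact that only two layers are trained. The proof therefore does not cover regression, label noise, trained output weights or greater depth. It also does not cover the unsmoothed ReLU, or the softplus with a Gaussian first layer. In the last case the construction in Lemma \ref{reserve} gives only the mass $e^{-C(\log t)^2}$, which is too small for (\ref{hardy}) to yield a contradiction.

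\end{document}
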